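\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\G}{\Gamma^{k,\ell}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\Y}{{\mathcal Y}_h^{k,\ell}}
\newcommand{\W}{\tilde W_h^{k,\ell}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }
\newcommand{\fin}{\hfill$\square$\medskip}

\title{Gluing non-conforming grids with Robin interface conditions:\\
a direct proof of the error estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error estimates of Japhet, Maday and Nataf for the Robin coupling of non-conforming finite element grids. An energy inequality is applied to the error itself, so that no approximation satisfying the discrete interface conditions has to be built. As in the original analysis, the meshes are simplicial and uniformly regular, and the product $\alpha h$ of the Robin parameter and the mesh size is small enough. The proof covers every polynomial degree in 2D, where the previous one stopped at degree 13, and $P_1$ elements in 3D under the original condition on the interface meshes. It also improves the dependence on $\alpha$ and removes a logarithmic factor.
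\end{abstract}

\section{Introduction}

The aim of this paper is to simplify the error analysis of the non-conforming domain decomposition method studied by Japhet, Maday and Nataf in \cite{JMN}, and now known as the NICEM method. The main results of that analysis are the error estimates \cite[Theorems 6 and 7]{JMN}. We prove both in a sharper form, together with the well posedness of the method and the convergence of its discrete solver.

Let $\Omega\subset\mathbb R^d$, $d=2$ or $3$, be a bounded Lipschitz polygon or polyhedron, and let $f\in L^2(\Omega)$. The model problem is: Find $u\in H^1_0(\Omega)$ such that
\begin{equation}\label{pb}
u-\Delta u=f\quad\hbox{in }\Omega .
\end{equation}
The domain is split into non-overlapping Lipschitz polygons or polyhedra $\Omega^1,\dots,\Omega^K$, whose closures meet, if at all, along a common vertex, edge or face. We write $(k,\ell)$ only for the ordered pairs such that $\G=\partial\Omega^k\cap\partial\Omega^\ell$ has dimension $d-1$. This interface is then a segment or a plane Lipschitz polygon. With ${\bf n}_k$ the outward normal to $\Omega^k$ and $\alpha>0$, the restrictions $u_k$ of $u$ are linked by the Robin conditions
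\[
\frac{\partial u_k}{\partial{\bf n}_k}+\alpha u_k=-\frac{\partial u_\ell}{\partial{\bf n}_\ell}+\alpha u_\ell\quad\hbox{over }\G .
\]

Iterating on these conditions goes back to Lions \cite{Lions}, and the convergence is proved by an energy argument \cite{Lions,Despres}. On non-matching grids, Robin couplings were analyzed for mixed finite elements in \cite{AY} and for finite volumes in \cite{AJMN}. The method considered here was introduced in \cite{GJMN}. It takes its multiplier spaces from the mortar element method \cite{BMP,BB,BD}, but uses one multiplier on each side of an interface.

The only error analysis of this method that we know is that of \cite{JMN}, developed further in \cite{JMN1,JMNq}. It first bounds the error by the distance from the solution to the discrete pairs that satisfy the coupling condition. Most of the work then goes into estimating this distance, which requires inverting a system that involves the projections on both grids. In 2D this leads to a computation with Legendre polynomials that succeeds for degrees up to 13; the question of lifting this limit is raised in \cite[Remark 1]{JMNq}. In 3D it calls for an additional assumption on the areas of the corner triangles.

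We show that this distance need not be estimated. The exact and the discrete solutions both satisfy the discrete coupling condition, hence so does their difference. The energy argument, which \cite{JMN} applies to discrete functions to get stability, can therefore be applied to the error (lemma \ref{lem.energy}). What remains is ordinary interpolation, and two properties of the multiplier spaces that involve one grid at a time. We claim no novelty for these two properties, but we prove them, so that no result on mortar or NICEM methods is assumed. Measuring the multiplier in a weighted $L^2$ norm is also a known device, see \cite{Pit} and, for mortar elements, \cite{BDW}.

As in \cite{JMN}, the meshes are uniformly regular and cover the subdomains exactly with simplices, and $\alpha h$ is small enough. We treat any degree in 2D, and degree one in 3D when the vertices on the boundary of a face have at most two neighbors inside it (see section \ref{sec.disc} for the precise setting). The best fit theorems of \cite{JMN}, which serve there as steps towards the error estimates, are bypassed and not reproved.

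\section{Definition of the method and of its solver}

\subsection{Continuous case}

We set
\[
H=\prod_k\{v_k\in H^1(\Omega^k):\ v_k=0\hbox{ over }\partial\Omega\cap\partial\Omega^k\},
\qquad L=\prod_{(k,\ell)}L^2(\G).
\]
The space $H$ has the scalar product $a(v,w)=\sum_k\int_{\Omega^k}(\nabla v_k\cdot\nabla w_k+v_kw_k)$ and the associated norm $\|\cdot\|_*$. The scalar product and the norm of $L$ are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. Within an expression in $L$, an element $v$ of $H$ stands for its traces $(v_k|_{\G})_{(k,\ell)}$. For $q\in L$ we also use the norm
\[
\|q\|_{-\frac12,*}=\Big(\sum_{(k,\ell)}\|q_{k,\ell}\|^2_{(H^{1/2}_{00}(\G))'}\Big)^{1/2}.
\]
As in \cite{CGJ}, the two sides of the interfaces are exchanged by an operator $J$, defined by $(Jq)_{k,\ell}=q_{\ell,k}$. It is an isometry of $L$.

Suppose that the solution $u$ of (\ref{pb}) is in $H^2(\Omega)$, and let $p_{k,\ell}=\partial u/\partial{\bf n}_k$ over $\G$. Then $p\in L$, $Ju=u$ and $Jp=-p$. Together with Green's formula, this gives
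\begin{equation}\label{cont}
a(u,v)-\langle p,v\rangle=\int_\Omega fv\quad\forall v\in H,
\qquad p+\alpha u=J(\alpha u-p).
\end{equation}

\subsection{Discrete case}\label{sec.disc}

Each $\Omega^k$ has its own conforming simplicial mesh. These meshes are uniformly regular: the diameter $h_T$ and the inscribed diameter $\rho_T$ of any element satisfy $\tau h\le h_T\le h$ and $h_T\le\sigma\rho_T$. Each $\G$ is a union of sides (faces in 3D) of elements of $\Omega^k$, which we call its \emph{cells}. A vertex of a cell is a \emph{boundary} vertex if it lies on $\partial\G$, and an \emph{interior} vertex otherwise.

Let $X_h^k$ be the space of continuous piecewise polynomials of degree $\le M$ over $\Omega^k$ that vanish over $\partial\Omega\cap\partial\Omega^k$. Let $\Y$ be the space of continuous piecewise polynomials of degree $\le M$ on the cells of $\G$. The multiplier space $\W\subset\Y$ is the following one.

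\paragraph{In 2D, with $M\ge1$.} Each interface has at least two cells, and $\W$ consists of the elements of $\Y$ of degree $\le M-1$ on the first and on the last cell.

\paragraph{In 3D, with $M=1$.} Each boundary vertex $b$ is assumed to have at most two interior neighbors. When a triangle $T$ has exactly one interior vertex, we call this vertex $a_T$, and we denote by $\T_b$ the set of such triangles that contain $b$. An element $\psi$ of $\W$ has arbitrary values at the interior vertices, and its other values are given by two rules.
\begin{enumerate}
\item If $b$ has an interior neighbor, then $\T_b\ne\emptyset$ (turn around $b$, starting from $\partial\G$), and $\psi(b)$ is the weighted mean defined by
\begin{equation}\label{weights}
\sum_{T\in\T_b}|T|\,\psi(a_T)=\psi(b)\sum_{T\in\T_b}|T| .
\end{equation}
\item Otherwise $b$ is assumed to be a corner: it belongs to a triangle whose side opposite to $b$ is shared with a triangle $T$ having an interior vertex. Then $\psi(b)=\psi(a_T)$.
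\end{enumerate}
This includes the space of Braess and Dahmen \cite{BD} as it is used in \cite{JMN}, where $b$ has zero or two interior neighbors and, in the latter case, $\T_b$ consists of two triangles.

\medskip
We set $X_h=\prod_kX_h^k$ and $W_h=\prod_{(k,\ell)}\W$, and we denote by $\Pi=(\pi_{k,\ell})$ the orthogonal projection from $L$ onto $W_h$. The discrete problem of \cite{JMN} reads: Find $(u_h,p_h)\in X_h\times W_h$ such that
\begin{align}
a(u_h,v_h)-\langle p_h,v_h\rangle&=\int_\Omega fv_h\quad\forall v_h\in X_h,\label{d1}\\
\Pi(p_h+\alpha u_h)&=\Pi J(\alpha u_h-p_h).\label{d2}
\end{align}
Starting from any $(u_h^0,p_h^0)\in X_h\times W_h$, the iterative solver computes the pair $(u_h^{n+1},p_h^{n+1})\in X_h\times W_h$ that satisfies (\ref{d1}) and
\begin{equation}\label{algo}
\Pi(p_h^{n+1}+\alpha u_h^{n+1})=\Pi J(\alpha u_h^n-p_h^n).
\end{equation}

In what follows, $c$ and $C$ are positive constants that may depend on the decomposition, on $M$, $\sigma$, $\tau$ and on Sobolev exponents, but not on $h$ or $\alpha$. The two properties of $W_h$ that we need are the following. They are proved in sections \ref{sec.approx} and \ref{sec.infsup}.

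\begin{lem}\label{lem.approx}
For $0\le s\le M$ and $q\in H^s(\G)$, we have
$\|q-\pi_{k,\ell}q\|_{L^2(\G)}\le Ch^s\|q\|_{H^s(\G)}$.
\end{lem}

\begin{lem}\label{lem.infsup}
For all $\psi\in W_h$, we have
$\displaystyle h^{1/2}|\psi|\le C\sup_{0\ne v_h\in X_h}\frac{\langle\psi,v_h\rangle}{\|v_h\|_*}$.
\end{lem}

By lemma \ref{lem.approx} with $s=\frac12$ and the trace theorem, there is a constant $c_0>0$, independent of $h$ and $\alpha$, such that
\begin{equation}\label{c0}
|v-\Pi v|^2\le c_0h\|v\|_*^2\quad\forall v\in H.
\end{equation}
The smallness condition on $\alpha h$ is
\begin{equation}\label{small}
c_0\,\alpha h\le1 .
\end{equation}
A condition of this form is also in force in the error estimates of \cite{JMN}, through Theorem 2 and Lemma 3 of that paper.

Finally we recall two standard interpolation results. Their boundary terms follow from the $L^2$ and $H^1$ estimates and from the inequality $\|v\|^2_{L^2(\partial\Omega^k)}\le C\|v\|_{L^2(\Omega^k)}\|v\|_{H^1(\Omega^k)}$, see \cite{BS}. First, if $u\in H^2(\Omega)\cap H^1_0(\Omega)$ and $u_k\in H^{2+m}(\Omega^k)$ with $0\le m\le M-1$, the Lagrange interpolant $I_hu\in X_h$ satisfies
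\begin{equation}\label{lagrange}
\|u-I_hu\|_*+h^{-1/2}|u-I_hu|\le Ch^{1+m}\sum_k\|u_k\|_{H^{2+m}(\Omega^k)} .
\end{equation}
Second, if $v\in H^1(\Omega^k)$ vanishes over $\partial\Omega^k\setminus\G$, it has a Scott--Zhang interpolant \cite{SZ} $v_h\in X_h^k$ that vanishes there too, with
\begin{equation}\label{sz}
\|v_h\|_{H^1(\Omega^k)}+h^{-1/2}\|v-v_h\|_{L^2(\partial\Omega^k)}\le C\|v\|_{H^1(\Omega^k)} .
\end{equation}

\section{Numerical analysis}

\subsection{Well posedness and a priori bound}

The analysis rests on the next inequality, in which neither $v$ nor $q$ has to be discrete.

\begin{lem}\label{lem.energy}
Assume (\ref{small}). If $(v,q)\in H\times L$ satisfies $\Pi(q+\alpha v)=\Pi J(\alpha v-q)$, then
\[
\langle q,v\rangle\le\frac1{2\alpha}|q-\Pi q|^2+\frac12\|v\|_*^2 .
\]
\end{lem}

\pf{lemma \ref{lem.energy}}
Since $J$ is an isometry and $\Pi$ an orthogonal projection, the hypothesis gives $|\Pi(q+\alpha v)|\le|\alpha v-q|$. Hence
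\begin{align*}
4\alpha\langle q,v\rangle=|q+\alpha v|^2-|\alpha v-q|^2
&\le|(Id-\Pi)(q+\alpha v)|^2\\
&\le2|q-\Pi q|^2+2\alpha^2|v-\Pi v|^2 .
\end{align*}
By (\ref{c0}) and (\ref{small}), the last term is at most $2\alpha\|v\|_*^2$.\fin

It yields a bound of the error in which $u$ and $p$ are approximated independently of each other, with no constraint across the interfaces.

\begin{theo}\label{th.bound}
In the setting of section \ref{sec.disc}, assume (\ref{small}). Then problem (\ref{d1})-(\ref{d2}) has a unique solution. If moreover $u\in H^2(\Omega)$, then for every $v_h\in X_h$,
\begin{multline}\label{bound}
\|u-u_h\|_*+h^{1/2}|p-p_h|+\|p-p_h\|_{-\frac12,*}\\
\le C\big(\|u-v_h\|_*+h^{-1/2}|u-v_h|+\alpha^{-1/2}|p-\Pi p|\big).
\end{multline}
\end{theo}

\pf{theorem \ref{th.bound}}
We first prove (\ref{bound}) for any solution of (\ref{d1})-(\ref{d2}). Set
\[
e=u-u_h,\quad\eps=p-p_h,\quad\eta=u-v_h,\quad
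\delta=\alpha^{-1/2}|p-\Pi p|,\quad N=\|\eta\|_*+h^{-1/2}|\eta| .
\]
We have $\eps-\Pi\eps=p-\Pi p$, so that $h^{1/2}|\eps-\Pi\eps|\le c_0^{-1/2}\delta$ by (\ref{small}). Subtracting (\ref{d1})-(\ref{d2}) from (\ref{cont}) gives
\begin{equation}\label{err}
a(e,w_h)=\langle\eps,w_h\rangle\quad\forall w_h\in X_h,
\qquad\Pi(\eps+\alpha e)=\Pi J(\alpha e-\eps).
\end{equation}

\emph{The multiplier in $L^2$.} For $w_h\in X_h$, by (\ref{err}) and (\ref{c0}),
\[
\langle\Pi\eps,w_h\rangle=a(e,w_h)-\langle\eps-\Pi\eps,w_h-\Pi w_h\rangle\le(\|e\|_*+\delta)\|w_h\|_* .
\]
Lemma \ref{lem.infsup} thus bounds $h^{1/2}|\Pi\eps|$. Adding the bound on $\eps-\Pi\eps$, we get
\begin{equation}\label{mult}
h^{1/2}|\eps|\le C(\|e\|_*+\delta).
\end{equation}

\emph{The energy norm.} We take $w_h=e-\eta\in X_h$ in (\ref{err}), and then use lemma \ref{lem.energy} for $(e,\eps)$, and (\ref{mult}):
\[
\|e\|_*^2=\langle\eps,e\rangle+a(e,\eta)-\langle\eps,\eta\rangle
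\le\tfrac12\delta^2+\tfrac12\|e\|_*^2+C(\|e\|_*+\delta)N .
\]
Young's inequality gives $\|e\|_*\le C(N+\delta)$. By (\ref{mult}), $h^{1/2}|\eps|$ obeys the same bound.

\emph{The multiplier in the dual norm.} Let $\varphi\in H^{1/2}_{00}(\G)$. We extend it by zero over $\partial\Omega^k$ and lift it to $w\in H^1(\Omega^k)$, with $\|w\|_{H^1(\Omega^k)}\le C\|\varphi\|_{H^{1/2}_{00}(\G)}$. Let $w_h$ be the interpolant of $w$ given by (\ref{sz}), and set both functions to zero in the other subdomains. By (\ref{err}),
\[
\int_{\G}\eps_{k,\ell}\,\varphi=\langle\eps,w-w_h\rangle+a(e,w_h)
\le C\big(h^{1/2}|\eps|+\|e\|_*\big)\|\varphi\|_{H^{1/2}_{00}(\G)} .
\]
This completes the proof of (\ref{bound}).

For $f=0$ we have $(u,p)=(0,0)$, and (\ref{bound}) with $v_h=0$ forces $(u_h,p_h)=(0,0)$. The linear system (\ref{d1})-(\ref{d2}) is square, so it is uniquely solvable for every $f$.\fin

\subsection{Error estimates}

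\begin{theo}\label{th.main}
In the setting of section \ref{sec.disc}, assume (\ref{small}). Let the solution $u$ of (\ref{pb}) be in $H^2(\Omega)$, with $u_k\in H^{2+m}(\Omega^k)$ for all $k$ and $0\le m\le M-1$. Set
\[
E=\|u-u_h\|_*+\|p-p_h\|_{-\frac12,*},\quad
U=\sum_k\|u_k\|_{H^{2+m}(\Omega^k)},\quad
P_s=\sum_{(k,\ell)}\|p_{k,\ell}\|_{H^s(\G)} .
\]
Then, for any $s\in[0,M]$ such that $P_s$ is finite,
\begin{equation}\label{main}
E\le Ch^{1+m}U+C\frac{h^s}{\sqrt\alpha}P_s .
\end{equation}
In particular,
\begin{equation}\label{main1}
E\le Ch^{1+m}U+C\Big(\frac{h^m}\alpha+h^{1+m}\Big)P_{\frac12+m},
\end{equation}
and, if $P_{\frac32+m}$ is finite,
\begin{equation}\label{main2}
E\le Ch^{1+m}U+C\frac{h^{1+m}}\alpha P_{\frac32+m}.
\end{equation}
The constant $C$ is independent of $h$ and $\alpha$.
\end{theo}

\pf{theorem \ref{th.main}}
Estimate (\ref{main}) follows from (\ref{bound}) with $v_h=I_hu$, from (\ref{lagrange}) and from lemma \ref{lem.approx}. As the interfaces are flat, the trace theorem gives $P_{\frac12+m}\le CU$. We may thus take $s=\frac12+m$, and (\ref{main1}) follows from $2(h/\alpha)^{1/2}\le\alpha^{-1}+h$. For (\ref{main2}), we take $s=1+m\le M$ and use the interpolation inequality between Sobolev norms:
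\[
\alpha^{-1/2}P_{1+m}\le C\big(P_{\frac12+m}\big)^{1/2}\big(\alpha^{-1}P_{\frac32+m}\big)^{1/2}
\le C\big(U+\alpha^{-1}P_{\frac32+m}\big).
\]
This ends the proof.\fin

\begin{rem}\rm
Theorems 6 and 7 of \cite{JMN} bound $E$ by a constant times, respectively,
\begin{gather*}
(\alpha h^{2+m}+h^{1+m})U+\Big(\frac{h^m}\alpha+h^{1+m}\Big)P_{\frac12+m},\\
(\alpha h^{2+m}+h^{1+m})U+\Big(\frac{h^{1+m}}\alpha+h^{2+m}\Big)|\log h|^{\beta(m)}P_{\frac32+m},
\end{gather*}
where $\beta(m)=1$ if $m=M-1$ and $\beta(m)=0$ if $m\le M-2$. They follow from (\ref{main1}) and (\ref{main2}), and the logarithm is not needed. Estimate (\ref{main}) says more:
\begin{itemize}
\item For fixed $\alpha$ and with no extra regularity of $p$, it gives $E=O(h^{\frac12+m})$ in place of $O(h^m)$. For $P_1$ elements and $u\in H^2(\Omega)$, this is $O(h^{1/2})$ in place of $O(1)$.
\item If $P_{1+m}$ is finite, it gives the optimal order $O(h^{1+m})$, uniformly for $1\le\alpha\le1/(c_0h)$.
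\end{itemize}
\end{rem}

\subsection{Convergence of the iterative solver}

For completeness we include the convergence of the solver. The argument is that of \cite[Theorem 2]{JMN}, in the present notation.

\begin{theo}\label{th.algo}
In the setting of section \ref{sec.disc}, assume (\ref{small}). Then the iterates are well defined, and $\|u_h^n-u_h\|_*+\|p_h^n-p_h\|_{-\frac12,*}\to0$ as $n\to\infty$.
\end{theo}

\pf{theorem \ref{th.algo}}
Eliminating $p_h^{n+1}$ by (\ref{algo}) leaves a problem over $X_h$ for the coercive form $a(v,w)+\alpha\langle\Pi v,\Pi w\rangle$, so each step is uniquely solvable. Set $e^n=u_h^n-u_h$, $\eps^n=p_h^n-p_h$ and $g^n=\Pi(\eps^n+\alpha e^n)$. For $n\ge1$ we have $a(e^n,w_h)=\langle\eps^n,w_h\rangle$ for all $w_h\in X_h$, and $|g^{n+1}|\le|\alpha e^n-\eps^n|$. Since $\eps^n\in W_h$,
\[
4\alpha\|e^n\|_*^2=|\eps^n+\alpha e^n|^2-|\alpha e^n-\eps^n|^2
\le|g^n|^2+\alpha^2|e^n-\Pi e^n|^2-|g^{n+1}|^2 .
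\]
By (\ref{c0}) and (\ref{small}), $3\alpha\|e^n\|_*^2\le|g^n|^2-|g^{n+1}|^2$. Summing over $n$ shows that $\|e^n\|_*\to0$. Lemma \ref{lem.infsup} then gives $h^{1/2}|\eps^n|\le C\|e^n\|_*\to0$.\fin

\subsection{Approximation by the multipliers}\label{sec.approx}

From now on we write $\Gamma=\G$, and $\|\cdot\|_0$ for the norm of $L^2(\Gamma)$.

\pf{lemma \ref{lem.approx}}
The case $s=0$ is obvious, so by interpolation between Sobolev spaces it is enough to treat $s=M$. If $M\ge2$, then $\W$ contains all continuous piecewise polynomials of degree $\le M-1$, and Lagrange interpolation gives the result.

If $M=1$, we use local averages, as in \cite{Clement}. For an interior vertex $a$, let $\hat\Phi_a\in\W$ be equal to 1 at $a$ and to 0 at the other interior vertices. Since boundary values are convex combinations of interior ones, $\hat\Phi_a\ge0$ and $\sum_a\hat\Phi_a=1$. The support of $\hat\Phi_a$ lies in the union $\omega_a$ of the cells that have a vertex within two edges of $a$. This patch consists of a bounded number of cells, connected through their sides, and each cell lies in a bounded number of patches. Let $q_a$ be the mean of $q$ over $\omega_a$. By convexity and Poincar\'e's inequality,
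\[
\Big\|q-\sum_aq_a\hat\Phi_a\Big\|_0^2\le\sum_a\int_{\omega_a}(q-q_a)^2
\le Ch^2\sum_a\int_{\omega_a}|\nabla q|^2\le Ch^2\|q\|^2_{H^1(\Gamma)},
\]
which ends the proof.\fin

\subsection{Inf-sup condition in 2D and in 3D}\label{sec.infsup}

\pf{lemma \ref{lem.infsup}}
It is enough to associate with each $\psi\in\W$ an element $w$ of $\Y$ such that
\begin{equation}\label{local}
w=0\hbox{ over }\partial\Gamma,\qquad\|w\|_0\le C\|\psi\|_0,\qquad\int_\Gamma\psi w\ge c\|\psi\|_0^2 .
\end{equation}
Indeed, extend $w$ by the value zero at all the Lagrange nodes of $\overline\Omega{}^k$ that are not on $\Gamma$. The extension $z$ belongs to $X_h^k$ and vanishes over $\partial\Omega^k\setminus\Gamma$. By scaling, with a sum over the nodes $x$ of $\Gamma$,
\[
\|z\|^2_{H^1(\Omega^k)}\le Ch^{d-2}\sum_xw(x)^2\le Ch^{-1}\|w\|_0^2 .
\]
Given $\psi\in W_h$, the sum of these extensions over all $(k,\ell)$ is an element $v_h$ of $X_h$ with $\langle\psi,v_h\rangle\ge c|\psi|^2$ and $\|v_h\|_*\le Ch^{-1/2}|\psi|$, which proves the lemma. We now construct $w$.

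\paragraph{The 2D case.} Let $\chi$ be the continuous piecewise linear function equal to 0 at the boundary vertices and to 1 at the interior ones, and take $w=\chi\psi$. Where $\chi$ is not constant, $\psi$ has degree $\le M-1$. Hence $w\in\Y$, and the first two conditions in (\ref{local}) are clear. On each cell $T$, the function $\chi$ is nonnegative and not identically zero. The equivalence of norms on the polynomials of degree $\le M$ over a reference cell then gives $\int_T\chi\psi^2\ge c\int_T\psi^2$, which is the third condition.

\paragraph{The 3D case.} Let $w\in\Y$ be equal to $\psi$ at the interior vertices and to 0 at the boundary ones. This choice, and the use of (\ref{weights}) below, come from \cite{BD}, see also \cite{JMN}. For a triangle $T$, let $S_T$ and $Q_T$ be the sum and the sum of squares of the values of $\psi$ at its interior vertices. Let $B_T$ be the sum of the values of $\psi$ at its boundary vertices. The $P_1$ mass matrix gives
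\[
\int_T\psi w=\frac{|T|}{12}\big(Q_T+S_T^2+S_TB_T\big).
\]
We sort the triangles by their number of interior vertices.
\begin{itemize}
\item Zero or three: then $S_TB_T=0$.
\item Two: these are the only interior neighbors of the third vertex, so $B_T$ is a convex combination of the two interior values. Thus $B_T^2\le Q_T$ and $S_T^2+S_TB_T\ge-\frac14B_T^2\ge-\frac14Q_T$.
\item One: we sum over all such triangles and group the terms by boundary vertex. By (\ref{weights}),
\[
\sum_T|T|S_TB_T=\sum_b\psi(b)\sum_{T\in\T_b}|T|\psi(a_T)=\sum_b\psi(b)^2\sum_{T\in\T_b}|T|\ge0 .
\]
\end{itemize}
Altogether, with the last sum taken over the interior vertices,
\[
\int_\Gamma\psi w\ge\frac1{16}\sum_T|T|Q_T\ge ch^2\sum_a\psi(a)^2 .
\]
Each boundary value of $\psi$ is a convex combination of interior values taken at most two edges away. By uniform regularity, $\|\psi\|_0^2$ and $\|w\|_0^2$ are therefore both equivalent to $h^2\sum_a\psi(a)^2$. This proves (\ref{local}), and ends the proof of lemma \ref{lem.infsup}.\fin

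\begin{rem}\rm
Theorems \ref{th.bound}, \ref{th.main} and \ref{th.algo} use the multiplier spaces only through lemmas \ref{lem.approx} and \ref{lem.infsup}. They therefore also hold in 3D for any $M\ge2$, provided that each cell has an interior vertex and that $\W$ is taken to be the space of elements of $\Y$ of degree $\le M-1$ on every cell that meets $\partial\G$. For this space, the proof of lemma \ref{lem.approx} for $M\ge2$ and the construction $w=\chi\psi$ apply without change.
\end{rem}

\end{document}
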